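# THE CRITICAL EXPONENT OF THE EXTREMAL PRINCIPLE FOR COUNTABLE SET SYSTEMS IN REFLEXIVE SPACES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study the extremal principle for countable systems of closed sets in a reflexive space $X$, with the Fréchet normals in the approximate Euler equation normalized in $\ell_q$. We identify an exponent $\beta(X)$, defined by the weakly null sequences of $X^*$, such that the principle holds for $q<\beta(X)$ and fails for $q>\beta(X)$. The failure occurs even when only one set is translated. For Hilbert spaces and for $L_r[0,1]$, $1<r<\infty$, we also settle the borderline case. In an infinite-dimensional Hilbert space the best exponent is $q=2$, and it is attained for translations that are small in $\ell_2$.

## 1. INTRODUCTION

In [15], Mordukhovich and Shao showed that the extremal principle of [8] holds with Fréchet normals precisely in Asplund spaces. The principle concerns finitely many closed sets that can be pulled apart, near a common point, by arbitrarily small translations. It provides normals $x_i^*$ at nearby points whose sum is arbitrarily small, while $\sum\|x_i^*\|=1$. For a fixed finite system, any $\ell_q$-norm could replace the last sum.

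For countable systems the choice of $q$ matters. The $\ell_1$-normalization is the weakest one: half-spaces with orthonormal normals satisfy it by averaging, with no cancellation at all. At the other end, $q=\infty$ requires one of the normals to have norm one. For convex sets in a reflexive space every $q$ is available, provided that the translations are small in the conjugate norm. We ask how large $q$ can be for arbitrary closed sets.

Conjugate norms for finite systems were used by Zheng and Ng [18], and general product norms by Cuong and Kruger [4]. Kruger and López [7] and Mordukhovich and Phan [13] treated infinite systems by imposing extremality on finite subsystems. In finite dimensions, principles for a whole infinite system were proved in [14] for cones and in [12] for measurable families. The formulas of Mordukhovich and Nghia [11] for suprema of Lipschitz functions correspond to $q=1$. The closest counterexample we know is [14, Example 4.5], a sequence of half-spaces in Hilbert space with no *exact* Euler equation. Those sets are convex, and they satisfy the approximate equation for every $q$.

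In this paper we find the critical value of $q$ in every reflexive space. The main point is a construction showing that, above this value, even the approximate equation fails. In Hilbert space it gives, for each $q>2$, closed sets whose normals obey
$$\Big\|\sum x_i^*\Big\|\ge c\Big(\sum\|x_i^*\|^q\Big)^{1/q}$$
at arbitrary points, although an arbitrarily small translation of one set empties their intersection. We also prove that no such system exists for $q=2$. As a consequence we obtain the sharp exponent in the qualification condition for the fuzzy intersection rule in Hilbert space; see Section 3.

## 2. TOOLS FROM NONSMOOTH ANALYSIS AND BANACH SPACE THEORY

All spaces are real. We write $B^*$ for the closed unit ball of $X^*$, $B_r(x)$ for a closed ball, and $q'$ for the exponent conjugate to $q\in[1,\infty]$. For a family $(a_i)$ of vectors or scalars, $\|(a_i)\|_q$ is the $\ell_q$-norm of $(\|a_i\|)$.

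For a closed set $\Omega$, a point $x\in\Omega$ and $\varepsilon\ge0$, put
$$\widehat N_\varepsilon(x;\Omega):=\Big\{x^*\in X^*\ \Big|\ \limsup_{u(\in\Omega)\to x}\frac{\langle x^*,u-x\rangle}{\|u-x\|}\le\varepsilon\Big\}.$$
The *Fréchet normal cone* is $\widehat N(x;\Omega):=\widehat N_0(x;\Omega)$, and $\widehat\partial$ denotes the Fréchet subdifferential. If $x+\theta h\in\Omega$ for all small $\theta>0$, then every $x^*\in\widehat N(x;\Omega)$ satisfies $\langle x^*,h\rangle\le0$.

We use Ekeland's principle [5] in the following form. If $\varphi$ is lower semicontinuous (l.s.c.) on a closed set and $\varphi(x_0)\le\inf\varphi+\eta^2<\infty$, then some point $\hat x$ of that set, with $\|\hat x-x_0\|\le\eta$, minimizes $\varphi+\eta\|\cdot-\hat x\|$ over the set.

Reflexive spaces are Asplund, so the next proposition applies to them. For (a) and (b) see [6] and [15, Proposition 2.2 and Corollary 2.3]. Part (c) follows from the approximate mean value theorem [10, Theorem 3.49].

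**2.1. Proposition.** *Let $X$ be an Asplund space.*

(a) *Suppose that $\varphi_0$ is l.s.c., $\varphi_1,\dots,\varphi_n$ are Lipschitz, and their sum has a finite local minimum at $\hat x$. Then for each $\eta>0$ there are $x_i\in B_\eta(\hat x)$ and $x_i^*\in\widehat\partial\varphi_i(x_i)$ with $\|x_0^*+\dots+x_n^*\|\le\eta$.*

(b) *If $x^*\in\widehat N_\varepsilon(x;\Omega)$ and $\eta>0$, then $x^*\in\widehat N(u;\Omega)+(\varepsilon+\eta)B^*$ for some $u\in\Omega\cap B_\eta(x)$.*

(c) *If $\varphi$ is Lipschitz, $V$ is open and convex, and $x,x+h\in V$, then*
$$\varphi(x+h)-\varphi(x)\le\sup\{\langle x^*,h\rangle\mid x^*\in\widehat\partial\varphi(y),\ y\in V\}.$$

We need the following standard consequence for distance functions.

**2.2. Corollary.** *Let $\Omega$ be a closed subset of an Asplund space, $\bar x\in\Omega$, $\varepsilon>0$, and $d:=\operatorname{dist}(\cdot,\Omega)$. Let $K$ be the set of Fréchet normals of norm one at points of $\Omega\cap B_\varepsilon(\bar x)$, and put*
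$$\sigma(h):=\sup\{\langle e^*,h\rangle\mid e^*\in K\cup\{0\}\},\qquad V:=\{x\mid\|x-\bar x\|<\varepsilon/2\}.$$

(a) *If $x\in V$ and $x^*\in\widehat\partial d(x)$, then $x^*$ is a norm limit of Fréchet normals at points of $\Omega\cap B_\varepsilon(\bar x)$. Moreover $\|x^*\|\le1$, with equality when $x\notin\Omega$.*

(b) *If $x,x+h\in V$, then $d(x+h)\le d(x)+\sigma(h)$.*

*Proof.* Given $\gamma>0$, choose $r>0$ such that
$$d(y)\ge d(x)+\langle x^*,y-x\rangle-\gamma\|y-x\|\qquad\forall y\in B_r(x).$$
Let $0<\theta<r$, and take $u_0\in\Omega$ with $\|x-u_0\|\le d(x)+\theta^2$. For $u\in\Omega\cap B_r(u_0)$, the choice $y=x+u-u_0$ gives
$$\gamma\|u-u_0\|-\langle x^*,u-u_0\rangle\ge-\theta^2.$$
Ekeland's principle yields $u_1\in\Omega\cap B_\theta(u_0)$ with $x^*\in\widehat N_{\gamma+\theta}(u_1;\Omega)$. For small $\theta$ we have $\|u_1-\bar x\|\le2\|x-\bar x\|+\theta+\theta^2<\varepsilon$, so Proposition 2.1(b) gives the approximation.

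Since $d$ is 1-Lipschitz, $\|x^*\|\le1$. If $d(x)>0$, take $r<d(x)$ and let $y\in[x,u_0]$ be at distance $r$ from $x$. Then $\|x^*\|\ge1-\gamma-\theta^2/r$. Letting $\theta\to0$ and then $\gamma\to0$ completes (a). Part (b) follows from (a) and Proposition 2.1(c). $\square$

We say that a sequence $(g_n)$ has a *lower $u$-estimate* if, for some $c>0$,
$$\Big\|\sum\lambda_ng_n\Big\|\ge c\|(\lambda_n)\|_u\quad\text{for all finitely supported }\lambda_n\ge0.$$
With $\inf\emptyset=\infty$, define

$$(2.1)\qquad\beta(X):=\inf\{u\in[1,\infty]\mid\text{some weakly null sequence in }X^*\text{ has a lower }u\text{-estimate}\}.$$

This isomorphic invariant is a variant of the Banach–Saks index of $X^*$. For example, a gliding hump argument gives $\beta(\ell_r)=r'$ for $1<r<\infty$.

Recall also that $X^*$ has *type* $q\in(1,2]$ if there is $T$ such that $\mathbf E\|\sum r_ix_i^*\|\le T\|(x_i^*)\|_q$ for all finite families, where the $r_i$ are independent random signs.

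A finite nonempty set $A$ of positive integers is *admissible* if $\#A\le\min A$. The next proposition combines the spreading model theorem of Brunel and Sucheston for weakly null sequences [3, 1] with Schreier unconditionality, proved in Odell [16].

**2.3. Proposition.** *Let $(g_n)$ be a weakly null sequence in a Banach space with $\inf\|g_n\|>0$. There are a subsequence $(f_l)$ and a norm $|\cdot|_s$ on the finitely supported scalar sequences with the following properties.*

(a) *The norm $|\cdot|_s$ is unchanged by inserting zeros, and it does not increase when entries are replaced by zeros.*

(b) *If $A=\{l_1<\dots<l_n\}$ is admissible and $(\lambda_l)$ is finitely supported, then*
$$\tfrac12|(\lambda_{l_1},\dots,\lambda_{l_n})|_s\le\Big\|\sum_{l\in A}\lambda_lf_l\Big\|\le2|(\lambda_{l_1},\dots,\lambda_{l_n})|_s,\qquad\Big\|\sum_{l\in A}\lambda_lf_l\Big\|\le3\Big\|\sum_l\lambda_lf_l\Big\|.$$

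**2.4. Corollary.** *Let $q>\beta(X)$. There are a weakly null sequence $(f_l)$ in $B^*$, a constant $C$, and numbers $0<\Phi(n)\le2n$ with $n^{1/q}/\Phi(n)\to0$, such that*

$$(2.2)\qquad\sum_{l\in A}|\langle f_l,x\rangle|\le4\Phi(n)\|x\|,$$

$$(2.3)\qquad\sum_{l\in A}|\lambda_l|\le\frac{24n}{\Phi(n)}\Big\|\sum_l\lambda_lf_l\Big\|,$$

$$(2.4)\qquad\|(\lambda_l)\|_q\le C\Big\|\sum_l\lambda_lf_l\Big\|$$

*for all admissible $A$ with $\#A=n$, all $x\in X$, and all finitely supported real $(\lambda_l)$.*

*Proof.* Take a weakly null sequence in $B^*$ with a lower $u$-estimate, where $u<q$, and apply Proposition 2.3. Let $\Phi(n):=|(1,\dots,1)|_s$, with $n$ ones. By (b), $c\,n^{1/u}\le\Phi(n)\le2n$ for some $c>0$. By (a) and (b), $\|\sum_{l\in A}\pm f_l\|\le4\Phi(n)$ for all signs, which is (2.2).

For (2.3) we use a classical averaging argument; cf. [9, Section 3.a]. Let $\mu=(\mu_1,\dots,\mu_n)$ be nonnegative. The sum of its shifts by $0,1,\dots,2n-2$ places equals $\sum\mu_i$ in each of the positions $n,\dots,2n-1$. Hence $\Phi(n)\sum\mu_i\le2n|\mu|_s$. For arbitrary signs we get $\Phi(n)\sum|\mu_i|\le4n|\mu|_s$, and (b) gives (2.3).

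Among the indices of the $2n-1$ largest numbers $|\lambda_l|$, the last $n$ form an admissible set. By (2.3), the $(2n-1)$st and $2n$th largest of these numbers are therefore at most $24\|\sum\lambda_lf_l\|/\Phi(n)$. Since $(1/\Phi(n))\in\ell_q$, we obtain (2.4). $\square$

## 3. THE CRITICAL EXPONENT

Let $\{\Omega_i\}$ be a countable system of closed sets in $X$, let $\bar x\in\bigcap_i\Omega_i$, and let $1\le p\le\infty$. We call $\bar x$ a *$p$-extremal point* if it has a neighborhood $U$ such that, for every $\eta>0$, there are $a_i\in X$ with

$$(3.1)\qquad\|(a_i)\|_p<\eta\quad\text{and}\quad\bigcap_i(\Omega_i-a_i)\cap U=\emptyset.$$

A *normal family* is a family $x_i^*\in\widehat N(x_i;\Omega_i)$, where $x_i\in\Omega_i$, with only finitely many nonzero members. As in the finite case, each set contributes one normal. The family has *radius* $\varepsilon$ if the points $x_i$ can be taken in $B_\varepsilon(\bar x)$.

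**3.1. Definition.** Let $1\le p,q\le\infty$. The *$(p,q)$-extremal principle* holds in $X$ if every $p$-extremal point of every countable system of closed sets in $X$ admits, for each $\varepsilon>0$, a normal family of radius $\varepsilon$ with

$$(3.2)\qquad\Big\|\sum_ix_i^*\Big\|\le\varepsilon\quad\text{and}\quad\|(x_i^*)\|_q=1.$$

The principle becomes stronger as $p$ or $q$ increases. For finite systems, padded with copies of $X$, all these versions reduce to the $F$-extremal principle of [15]. Our main result is as follows.

**3.2. Theorem.** *Let $X$ be reflexive and let $1\le q\le\infty$.*

(i) *If $q>\beta(X)$, there are closed sets $\Omega_0,\Omega_1,\dots$ containing $0$, a nonzero $t\in X^*$, and $c>0$ such that*

$$(3.3)\qquad\Omega_0=\{x\mid t(x)\ge0\},\qquad\bigcap_{i\ge1}\Omega_i\subset\{x\mid t(x)\le0\},$$

*and every normal family, at arbitrary points of these sets, satisfies*

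$$(3.4)\qquad\Big\|\sum_ix_i^*\Big\|\ge c\,\|(x_i^*)\|_q.$$

*In particular, the $(p,q)$-extremal principle fails for every $p$.*

(ii) *If $q<\beta(X)$, the $(p,q)$-extremal principle holds for every $p$.*

(iii) *If $1<q\le2$ and $X^*$ has type $q$, the $(p,q)$-extremal principle holds for $p\le q'$.*

By (3.3), arbitrarily small translations of $\Omega_0$ alone make the whole intersection empty. Inequality (3.4) passes to norm convergent series, so allowing infinitely many nonzero normals does not restore the principle.

We prove the theorem in Section 4. In the following spaces it decides every pair $(p,q)$.

**3.3. Corollary.** *Let $X$ be $L_r[0,1]$ with $1<r<\infty$, or $\ell_r$ with $2\le r<\infty$, or an infinite-dimensional Hilbert space (with $r:=2$). Put $b:=\min\{2,r'\}$. Then the $(p,q)$-extremal principle holds in $X$ if and only if*
$$q<b,\qquad\text{or}\qquad q=b\ \text{ and }\ p\le b'.$$

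*Proof.* It is classical that $X^*$ has type $b$ and contains a normalized sequence $(g_i)$ equivalent to the unit basis of $\ell_b$. Thus $\beta(X)\le b$, and parts (i) and (iii) together exclude $\beta(X)<b$.

Only the case $q=b$, $p>b'$ remains. The half-spaces $\Omega_i:=\{g_i\le0\}$ satisfy (3.4). Choose positive $(\alpha_i)\in\ell_p\setminus\ell_{b'}$ of arbitrarily small $\ell_p$-norm, and $a_i$ with $\langle g_i,a_i\rangle=\alpha_i$ and $\|a_i\|\le2\alpha_i$. For every $x$ the sequence $(\langle g_i,x\rangle)$ lies in $\ell_{b'}$. Hence the sets $\Omega_i-a_i=\{g_i\le-\alpha_i\}$ have no common point. $\square$

Call a system *$q$-regular* at $\bar x$ if, for some $c>0$, inequality (3.4) holds for all normal families of radius $c$. For finite systems this is the usual qualification condition, whatever the value of $q$.

**3.4. Corollary.** *Let $X$ be an infinite-dimensional Hilbert space. The following assertion is true if and only if $q\le2$: whenever a countable system of closed sets is $q$-regular at $\bar x$, $x^*\in\widehat N(\bar x;\bigcap_i\Omega_i)$ and $\varepsilon>0$, some normal family of radius $\varepsilon$ satisfies $\|x^*-\sum x_i^*\|\le\varepsilon$.*

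*Proof.* For $q>2$ take the sets $\Omega_i$, $i\ge1$, from Theorem 3.2(i), and let $x^*=t$. Since $-t\in\widehat N(0;\Omega_0)$, inequality (3.4) gives $\|t-\sum_{i\ge1}x_i^*\|\ge c\|t\|$.

For $q\le2$ the system is 2-regular. Fix $\gamma>0$ and consider in $X\times\mathbf R$ the sets
$$\Omega_i\times\mathbf R,\qquad\{(x,\alpha)\mid\alpha\le\langle x^*,x-\bar x\rangle-\gamma\|x-\bar x\|\},\qquad X\times[0,\infty).$$
Raising the last set shows that $(\bar x,0)$ is 1-extremal. The $(1,2)$-principle with tolerance $\eta$ gives normals $(x_i^*,0)$, $\lambda(\gamma b^*-x^*,1)$ and $(0,-\mu)$, where $\lambda,\mu\ge0$ and $b^*\in B^*$, such that
$$\Big\|\sum x_i^*+\lambda(\gamma b^*-x^*)\Big\|\le\eta,\qquad|\lambda-\mu|\le\eta.$$
For small $\eta$, the normalization and 2-regularity imply $1\le M(\lambda+\eta)$ with $M$ independent of $\eta$. So $\lambda\ge1/(2M)$ for small $\eta$, and then $\|x^*-\sum x_i^*/\lambda\|\le\gamma+2M\eta$. $\square$

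The sets in Theorem 3.2(i) cannot all be convex, or even weakly closed. This follows from weak compactness and the usual argument for finite systems; cf. [15, Lemma 4.1] and [4, 7, 18].

**3.5. Proposition.** *For systems of weakly closed sets in a reflexive space, the conclusion of the $(q',q)$-extremal principle holds for every $q\in[1,\infty]$.*

*Proof.* We may take $U$ to be a closed ball centered at $\bar x$. Let $\eta$ be small and choose $(a_i)$ as in (3.1) with $\|(a_i)\|_{q'}<\eta^2$. By weak compactness, finitely many translates, say those with $1\le i\le N$, have no common point in $U$.

Equip $X^{N+1}$ with the maximum norm. The convex function $\|(x+a_i-u_i)_{i\le N}\|_{q'}$ of $(x,u_1,\dots,u_N)$ is positive on $U\times\prod_{i\le N}\Omega_i$ and is less than $\eta^2$ at $(\bar x,\dots,\bar x)$. Apply Ekeland's principle on $X\times\prod_{i\le N}\Omega_i$, and then Proposition 2.1(a). We obtain $y_i^*\in X^*$ and a normal family of radius $2\eta$ with
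$$\|(y_i^*)\|_q=1,\qquad\Big\|\sum y_i^*\Big\|+\sum\|x_i^*-y_i^*\|\le2\eta.$$
Thus $\|\sum x_i^*\|\le2\eta$ and $\|(x_i^*)\|_q\ge1-2\eta$. It remains to normalize. $\square$

Nothing is lost by assuming reflexivity in Theorem 3.2. Outside Asplund spaces, every version of the principle fails by [15]. If $X$ is Asplund and not reflexive, then $B^*$ is weak-star sequentially compact but not weakly compact. So there are $x^{**}\in X^{**}$, a weak-star null sequence $(g_n)_{n\ge1}$ with $\langle x^{**},g_n\rangle\ge2$, and $g_0$ with $\langle x^{**},g_0\rangle=1$. The half-spaces $\{g_0\le0\}$ and $\{g_n-g_0\le0\}$ satisfy (3.3) with $t=-g_0$, and testing against $x^{**}$ gives (3.4) with $q=1$.

The theorem does not settle the case $q=\beta(X)$ in every reflexive space. For instance, we do not know whether the $(r,r')$-principle holds in $\ell_r$ when $1<r<2$.

## 4. PROOF OF THE THEOREM

We need two lemmas. The first describes the counterexample.

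Think of $t(x)$ as time. When time passes $\tau_j$, each set of level $j$ requires the choice of an integer $m$. Apart from a small proportion of exceptions, this integer must exceed one already chosen at level $j+1$. Since $\tau_j\downarrow0$, any positive time would require an infinite decreasing sequence of positive integers. On the other hand, each choice can be continued forward in time, and this controls the normals. The accumulation of thresholds is borrowed from Benardete's paradox of the gods [2].

Put $\tau_j:=2^{-j}$ and $\delta_j:=4^{-j}$. Suppose that we are given positive integers $n_j$ and functionals $t,s_{jk},z_{jkm}\in X^*$, for $j,m\ge1$ and $1\le k\le n_j$, such that

$$(4.1)\qquad z_{jkm}\to0\ \text{weak-star as }m\to\infty,\qquad\Big\|\frac1{n_j}\sum_{k=1}^{n_j}s_{jk}\Big\|\le\delta_j^3.$$

The continuous seminorms
$$R_{j,m}(x):=\frac1{n_j}\sum_{k=1}^{n_j}\sup_{\nu\ge m}|z_{jk\nu}(x)|$$
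decrease pointwise to zero as $m\to\infty$. Let $C_{jkm}$ be the closed set of all $x$ satisfying

$$(4.2)\qquad|z_{jkm}(x)|\ge t(x)-\tau_j,\qquad R_{j+1,m}(x)\le(1+\delta_j)t(x)-\tau_j+s_{jk}(x),$$

and define
$$\Omega_{jk}:=\{s_{jk}\ge0\}\cap\Big(\{t\le\tau_j\}\cup\bigcup_{m\ge1}C_{jkm}\Big).$$

**4.1. Lemma.** *Under (4.1) the following hold.*

(a) *Each $\Omega_{jk}$ is closed and contains $0$.*

(b) *If $x$ belongs to all the sets $\Omega_{jk}$, then $t(x)\le0$.*

(c) *For each $y\in\Omega_{jk}$ there are $m\ge1$ and $\zeta\in\{-1,1\}$ such that $\langle x^*,h\rangle\le0$ whenever $x^*\in\widehat N(y;\Omega_{jk})$ and*

$$(4.3)\qquad s_{jk}(h)\ge0,\qquad\zeta z_{jkm}(h)\ge t(h),\qquad R_{j+1,1}(h)\le(1+\delta_j)t(h)+s_{jk}(h).$$

*Proof.* (a) Clearly $0\in\Omega_{jk}$. Let $y_n\in\Omega_{jk}$ converge to $y$. Then $s_{jk}(y)\ge0$, and we may assume that $t(y)>\tau_j$. For large $n$ we have $y_n\in C_{jkm_n}$ for some $m_n$. The functionals $z_{jkm}$ are bounded in $m$, so
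$$\liminf_n|z_{jkm_n}(y)|\ge t(y)-\tau_j>0.$$
By (4.1), the sequence $(m_n)$ is bounded. Thus one closed set $C_{jkm}$ contains a subsequence of $(y_n)$, and hence contains $y$.

(b) Suppose that $\theta:=t(x)>0$. We consider only $j$ so large that

$$(4.4)\qquad\tau_j<\theta,\qquad\delta_j\|x\|\le1,\qquad\delta_j(2\theta+1)<\tau_j-\tau_{j+1}.$$

For each $k$ choose $m_{jk}$ with $x\in C_{jkm_{jk}}$. Call $k$ *good at level $j$* if $s_{jk}(x)\le\delta_j$. The numbers $s_{jk}(x)$ are nonnegative, and by (4.1) their mean is at most $\delta_j^2$. Hence at least $(1-\delta_j)n_j$ indices are good. Let $M_j$ be the least value of $m_{jk}$ over the good $k$.

We claim that $M_{j+1}<M_j$. If not, the first inequality in (4.2), used for all good indices of level $j+1$, gives
$$R_{j+1,M_j}(x)\ge(1-\delta_{j+1})(\theta-\tau_{j+1})\ge\theta-\tau_{j+1}-\delta_j\theta.$$
The second inequality in (4.2), used for a good index of level $j$ with $m_{jk}=M_j$, gives
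$$R_{j+1,M_j}(x)\le\theta+\delta_j\theta-\tau_j+\delta_j.$$
These two bounds contradict (4.4). So the positive integers $M_j$ eventually decrease strictly, which is impossible.

(c) If $t(y)<\tau_j$, any $m$ and $\zeta$ will do, since $s_{jk}(h)\ge0$ implies $y+\theta h\in\Omega_{jk}$ for small $\theta>0$.

If $t(y)\ge\tau_j$, then $y\in C_{jkm}$ for some $m$. For $t(y)>\tau_j$ this is the definition. For $t(y)=\tau_j$, the first inequality in (4.2) is automatic. The second holds for large $m$, because its right side is at least $\delta_j\tau_j>0$.

Choose $\zeta$ with $\zeta z_{jkm}(y)=|z_{jkm}(y)|$. The seminorm $R_{j+1,m}$ is at most $R_{j+1,1}$, so (4.2) and (4.3) show that $y+\theta h\in C_{jkm}\cap\{s_{jk}\ge0\}$ for all $\theta\ge0$. In both cases $\langle x^*,h\rangle\le0$. $\square$

We prove the positive parts of the theorem by contradiction, with $\bar x=0$ and the sets indexed by $i\ge1$. If the conclusion of the principle fails at $0$, there is $\varepsilon>0$ such that

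$$(4.5)\qquad\Big\|\sum_ix_i^*\Big\|\ge\varepsilon\|(x_i^*)\|_q\quad\text{for all normal families of radius }\varepsilon.$$

For this $\varepsilon$, let $K_i$ and $\sigma_i$ be associated with $\Omega_i$ as in Corollary 2.2.

**4.2. Lemma.** *Let $X$ be reflexive, let $q<\beta(X)$, and assume (4.5). There are a closed convex cone $Q\subset X$, a vector $v\in X$, and an integer $N_0\ge1$ with the following properties.*

(a) *If $y^*\in X^*$ is nonpositive on $Q$, then $\|y^*+\sum x_i^*\|\ge\varepsilon\|(x_i^*)\|_q$ for all normal families of radius $\varepsilon$.*

(b) *For each $h\in Q$ one has $\sigma_i(h)\to0$ as $i\to\infty$.*

(c) *If $i>N_0$ and $e^*\in K_i$, then $\langle e^*,v\rangle\le-3$.*

*Proof.* Let $K_\infty$ consist of all $e^*$ such that $(e^*,0)$ lies in the weak closure of $\bigcup_iK_i\times\{1/i\}$ in $X^*\times\mathbf R$. This set is weakly compact. By the Eberlein–Šmulian theorem, its elements are exactly the weak limits of sequences $e_n^*\in K_{i_n}$ with $i_1<i_2<\cdots$. With $\sup\emptyset=-\infty$, weak compactness gives

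$$(4.6)\qquad\limsup_{i\to\infty}\ \sup_{e^*\in K_i}\langle e^*,h\rangle\le\sup_{e^*\in K_\infty}\langle e^*,h\rangle\qquad\forall h\in X.$$

Let $L$ be the closed convex cone generated by $K_\infty\cup\{0\}$, and put
$$Q:=\{h\in X\mid\langle y^*,h\rangle\le0\ \ \forall y^*\in L\}.$$
Then (4.6) implies (b). By reflexivity and separation, the functionals that are nonpositive on $Q$ are exactly the elements of $L$.

By Mazur's theorem, each element of $K_\infty$ is approximated in norm by convex combinations of the corresponding $e_n^*$, with indices $i_n$ as large as we please. Treat finitely many elements one after another, using disjoint sets of indices. It follows that each $y^*\in L$ is approximated by sums of normal families of radius $\varepsilon$ that vanish on any prescribed finite set of indices. Adjoin such a family to $(x_i^*)$ and apply (4.5). This gives (a).

Suppose that $-e^*\in L$ for some $e^*\in K_\infty$, and let $e_n^*\to e^*$ weakly as above. For finitely supported $\lambda_n\ge0$, apply (a) with $x_{i_n}^*=\lambda_ne_n^*$ and $y^*=-(\sum\lambda_n)e^*$. We find that the weakly null sequence $(e_n^*-e^*)$ has a lower $q$-estimate, contrary to $q<\beta(X)$.

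Consequently each $e^*\in K_\infty$ is strictly negative at some vector of $Q$. By weak compactness, a finite sum of such vectors is strictly negative on all of $K_\infty$. A positive multiple $v$ of this sum satisfies $\langle e^*,v\rangle\le-4$ on $K_\infty$; if $K_\infty$ is empty, take $v=0$. Now (4.6) gives (c). $\square$

*Proof of Theorem* 3.2. We take the three assertions in turn.

**(i)** Let $(f_l)$, $\Phi$ and $C$ be as in Corollary 2.4. For each $j$, Mazur's theorem provides a convex combination of the $f_l$ with even indices that has rational coefficients and norm at most $2^{-j-3}\delta_j^3$. Write it as
$$\frac1{n_j}\sum_{k=1}^{n_j}f_{l(j,k)},$$
where the even indices $l(j,k)$ may repeat. Any multiple of the common denominator can serve as $n_j$, so we may require that

$$(4.7)\qquad2^{j+1}n_j^{1/q}\le\delta_j\Phi(n_j).$$

Next choose odd indices $l(j,k,m)>n_j$, distinct for distinct triples $(j,k,m)$. Put
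$$\kappa_j:=\frac{2^{-j}\Phi(n_j)}{n_j}\le1,\qquad t:=f_1,\qquad s_{jk}:=2^{j+3}f_{l(j,k)},\qquad z_{jkm}:=\frac{f_{l(j,k,m)}}{\kappa_j}.$$
Then (4.1) holds. Our system consists of $\Omega_0:=\{t\ge0\}$ and the sets $\Omega_{jk}$. By Lemma 4.1 these sets are closed, contain $0$, and satisfy (3.3).

For any integers $m_1,\dots,m_{n_j}\ge1$, the set $\{l(j,k,m_k)\mid k\le n_j\}$ is admissible. Therefore (2.2) gives

$$(4.8)\qquad R_{j,1}(x)\le\frac{4\Phi(n_j)}{n_j\kappa_j}\|x\|=2^{j+2}\|x\|.$$

To prove (3.4), let $(x_i^*)$ be a normal family, where $i$ runs over $0$ and the pairs $(j,k)$. Choose $J$ such that $x_{jk}^*=0$ for $j>J$, and discard the indices with $j>J$. For the remaining pairs, let $m_{jk}$ and $\zeta_{jk}$ be given by Lemma 4.1(c) at the base points of the normals.

Take arbitrary $a_i\in X$ with $\|(a_i)\|_{q'}\le1$, and put $\alpha_i:=\|a_i\|$. We shall find a vector $v$, of norm bounded by a constant, such that $\langle x_i^*,v+a_i\rangle\le0$ for all $i$. Define a finitely supported sequence $(\xi_l)$ by
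$$\xi_1:=1,\qquad\xi_{l(j,k,m_{jk})}:=\zeta_{jk}(\kappa_j+2\alpha_{jk})\quad(j\le J,\ k\le n_j),$$
$$\xi_l:=3\max\{\alpha_{jk}\mid j\le J,\ l(j,k)=l\}\quad(l\text{ even},\ \max\emptyset:=0),$$
with all other entries zero. For finitely supported $(\lambda_l)$, Hölder's inequality, (2.3) and (2.4) give
$$\Big|\sum_l\lambda_l\xi_l\Big|\le|\lambda_1|+\sum_{j\le J}\kappa_j\sum_{k\le n_j}|\lambda_{l(j,k,m_{jk})}|+5\|(\lambda_l)\|_q\le(6C+24)\Big\|\sum_l\lambda_lf_l\Big\|.$$
By the Hahn–Banach theorem and reflexivity, there is $v\in X$ with
$$\|v\|\le6C+24\quad\text{and}\quad f_l(v)=\xi_l\quad\text{for all }l.$$
For $j>J$ we have $R_{j,1}(v)=0$. For $j\le J$, Hölder's inequality and (4.7) give

$$(4.9)\qquad R_{j,1}(v)=1+\frac2{n_j\kappa_j}\sum_k\alpha_{jk}\le1+\frac{2^{j+1}n_j^{1/q}}{\Phi(n_j)}\le1+\delta_j.$$

Fix $(j,k)$ with $j\le J$, and write $h:=v+a_{jk}$ and $\alpha:=\alpha_{jk}$. Since $\|f_l\|\le1$, we have
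$$|t(h)-1|\le\alpha,\qquad s_{jk}(h)\ge2^{j+4}\alpha\ge0,\qquad\zeta_{jk}z_{jkm_{jk}}(h)\ge1+\frac\alpha{\kappa_j}\ge t(h).$$
Furthermore, (4.8) and (4.9) at level $j+1$ yield
$$R_{j+1,1}(h)\le1+\delta_j+2^{j+3}\alpha\le(1+\delta_j)(1-\alpha)+2^{j+4}\alpha\le(1+\delta_j)t(h)+s_{jk}(h).$$
So $h$ satisfies (4.3), and $\langle x_{jk}^*,v+a_{jk}\rangle\le0$. Also $t(v+a_0)\ge0$, whence $\langle x_0^*,v+a_0\rangle\le0$. Adding these inequalities, we get
$$\sum_i\langle x_i^*,a_i\rangle\le-\Big\langle\sum_ix_i^*,v\Big\rangle\le(6C+24)\Big\|\sum_ix_i^*\Big\|.$$
The supremum of the left side over $(a_i)$ is $\|(x_i^*)\|_q$. This proves (3.4) with $c=1/(6C+24)$.

**(ii)** It suffices to treat $p=\infty$. Suppose that $0$ is $\infty$-extremal, with neighborhood $U$, and that (4.5) holds. Take $Q$, $v$ and $N_0$ from Lemma 4.2. Choose $\eta,\rho>0$ such that
$$4\eta<\varepsilon,\qquad B_{2\eta}(0)\subset U,\qquad\rho(\|v\|+2)\le\eta,\qquad N_0\rho(\|v\|+1)\le\eta^2.$$
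Take $(a_i)$ as in (3.1) with $\sup\|a_i\|\le\rho$, and put
$$d_i(x):=\operatorname{dist}(x+a_i,\Omega_i),\qquad\varphi:=\sum_id_i.$$
The function $\varphi$ is l.s.c. and positive on $U$. By Corollary 2.2(b),

$$(4.10)\qquad d_i(x)\le\sigma_i(x+a_i)\quad\text{whenever }\|x+a_i\|\le2\eta.$$

Together with Lemma 4.2(c), this gives $d_i(\rho v)=0$ for $i>N_0$. Hence $\varphi(\rho v)\le\eta^2$. Ekeland's principle provides a point $\hat x=\rho v+h$, with $h\in Q$ and $\|h\|\le\eta$, which minimizes $\varphi+\eta\|\cdot-\hat x\|$ over $\rho v+Q$.

By Lemma 4.2(b), there is $N\ge N_0$ with $\sigma_i(h)\le\rho$ for $i>N$. For $i>N$, $e^*\in K_i$ and $x\in B_\rho(\hat x)$ we get
$$\langle e^*,x+a_i\rangle\le-3\rho+\rho+\rho+\rho=0.$$
By (4.10), all $d_i$ with $i>N$ vanish on $B_\rho(\hat x)$. Since $\hat x\in U$, one of $d_1,\dots,d_N$ is positive near $\hat x$.

Apply Proposition 2.1(a) to the indicator of $\rho v+Q$, the functions $d_1,\dots,d_N$, and $\eta\|\cdot-\hat x\|$. We obtain a functional $y^*$ that is nonpositive on $Q$, and subgradients $y_i^*$ of $d_i$ at points arbitrarily close to $\hat x$, with
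$$\Big\|y^*+\sum_{i\le N}y_i^*\Big\|\le2\eta.$$
By Corollary 2.2(a), one of the $y_i^*$ has norm one, and $(y_i^*)_{i\le N}$ is a limit of normal families of radius $\varepsilon$ supported in $\{1,\dots,N\}$. Lemma 4.2(a) now gives $2\eta\ge\varepsilon$, a contradiction.

**(iii)** It suffices to treat $p=q'\in[2,\infty)$. Let $T$ be the type constant. Suppose that $0$ is $p$-extremal, with neighborhood $U$, and that (4.5) holds. Choose $0<\eta<1/2$ such that
$$B_\eta(0)\subset U,\qquad(4+2T)\eta<\varepsilon/2.$$
Take $(a_i)$ as in (3.1) with $\|(a_i)\|_p<\eta^2$. Define $d_i$ as before, and let $\varphi(x):=\|(d_i(x))\|_p$. This function is l.s.c., positive on $U$, and less than $\eta^2$ at $0$. Ekeland's principle gives $\hat x\in B_\eta(0)$ minimizing $\varphi+\eta\|\cdot-\hat x\|$.

Put $\lambda_i:=(d_i(\hat x)/\varphi(\hat x))^{p-1}$, so that $\|(\lambda_i)\|_q=1$. Choose $N$ with $\|(\lambda_i)_{i>N}\|_q\le\eta$, and set
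$$\nu:=\|(d_i(\hat x))_{i>N}\|_p,\qquad S(h):=\|(\sigma_i(h))_{i>N}\|_p\in[0,\infty].$$
The function $S$ is l.s.c. and sublinear. By Corollary 2.2(b), for $\|h\|\le\eta$ we have

$$(4.11)\qquad\varphi(\hat x+h)\le\big\|\big(d_1(\hat x+h),\dots,d_N(\hat x+h),\ \nu+S(h)\big)\big\|_p.$$

We claim that $h=0$ is a local minimizer of
$$G(h):=\sum_{i\le N}\lambda_i\big(d_i(\hat x+h)-d_i(\hat x)\big)+\eta S(h)+2\eta\|h\|.$$
If $\eta S(h)\ge N\|h\|$, then $G(h)\ge0$, because the $d_i$ are 1-Lipschitz and $\lambda_i\le1$. For the remaining $h$, the vector on the right of (4.11) differs from its value at $h=0$ by $O(\|h\|)$. The $\ell_p$-norm on $\mathbf R^{N+1}$ is differentiable at that value, with gradient $(\lambda_1,\dots,\lambda_N,\|(\lambda_i)_{i>N}\|_q)$. Hence
$$-\eta\|h\|\le\varphi(\hat x+h)-\varphi(\hat x)\le G(h)-2\eta\|h\|+o(\|h\|),$$
and the claim follows.

Apply Proposition 2.1(a) to $G$. We obtain subgradients $y_i^*$ of $\lambda_id_i$ at points near $\hat x$, and a subgradient $y^*$ of $S$, such that
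$$\Big\|\sum_{i\le N}y_i^*+\eta y^*\Big\|\le3\eta.$$
By Corollary 2.2(a), $\|y_i^*\|=\lambda_i$, and each $y_i^*$ is a limit of normals at points of $\Omega_i\cap B_\varepsilon(0)$.

Since $S$ is sublinear, $y^*\le S$ on $X$. Moreover, $S$ is the support function of the convex set
$$D:=\Big\{\sum_{i>N}\mu_ic_i^*\ \Big|\ \mu_i\ge0\text{ finitely supported},\ \|(\mu_i)\|_q\le1,\ c_i^*\in\operatorname{co}(K_i\cup\{0\})\Big\}.$$
By reflexivity, $y^*$ lies in the norm closure of $D$. Take an element $\sum\mu_ic_i^*$ of $D$ within distance $1$ of $y^*$.

It remains to replace each convex combination $c_i^*$ by a single normal. We use Maurey's sampling argument [17]. Let $Y_i$ be independent random vectors, each taking finitely many values in $K_i\cup\{0\}$ and having mean $c_i^*$. Let $Y_i'$ be independent copies. Jensen's inequality, symmetry and the type inequality give
$$\mathbf E\Big\|\sum\mu_i(Y_i-c_i^*)\Big\|\le\mathbf E\Big\|\sum r_i\mu_i(Y_i-Y_i')\Big\|\le2T.$$
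So there are $e_i^*\in K_i\cup\{0\}$ with $\|y^*-\sum\mu_ie_i^*\|\le1+2T$. Consequently
$$\Big\|\sum_{i\le N}y_i^*+\sum_{i>N}\eta\mu_ie_i^*\Big\|\le(4+2T)\eta<\varepsilon/2.$$
By (4.5) and continuity, the left side is at least $\varepsilon\|(\lambda_i)_{i\le N}\|_q\ge\varepsilon(1-\eta)>\varepsilon/2$. This contradiction proves (iii) and completes the proof. $\square$
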